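# Selecting Sequences of Items Without Knowing Their Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Tschiatschek, Singla, and Krause (2017) value a sequence of items by applying a monotone submodular function to those edges of a preference graph that the sequence orders correctly. Their algorithm must be told the length of the sequence. We ask how well the prefixes of a single sequence can serve all lengths at once. For submodular set functions, a constant factor is achievable. For ordered utilities, we prove that the optimal worst-case factor for a random sequence is $\ln\Delta_{\rm in}+O(1)$, where $\Delta_{\rm in}$ is the maximum indegree. The bound implied by earlier work is linear in $\Delta_{\rm in}$. We also give a polynomial-time algorithm with factor $(1+\varepsilon)\Delta+O(\varepsilon^{-2}\log 2\Delta_{\rm in})$, where $\Delta$ is the smaller of the maximum indegree and outdegree. Finally, we determine the optimal factor for long sequences, up to a constant, in terms of both degrees. All upper bounds allow cycles.

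## Introduction

A recommender rarely knows how much of its list will be consumed. Viewers switch off, students leave a course early, and readers abandon a reading list. A good list should therefore have good prefixes of every length.

For submodular set functions, the greedy order has this property (Nemhauser, Wolsey, and Fisher 1978). Ordered preferences create a conflict. Suppose that a film gains value from every related film seen before it. Showing it early helps a viewer who leaves soon, but wastes most of its value for one who stays. The algorithm OMEGA of Tschiatschek, Singla, and Krause (2017) does not face this conflict, because it first collects items for a known length and then reorders them. We determine what it costs not to know the length.

**Overview of the approach.** Placing an item forfeits all of its incoming edges that are not yet active. We control this loss in two ways. The first concatenates optimal sequences whose values are far apart, and replaces them by small random samples at the lengths where they could forfeit too much. The second lets each item draw the number of predecessors it will wait for, and then proceeds greedily.

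The contributions are:

- Upper and lower bounds on the price of an unknown length that match up to an additive constant.
- An efficient algorithm whose logarithmic price is added to $\Delta$, rather than multiplied by it.
- The price for long sequences, up to a constant factor, for every pair of degree bounds.

## Problem Statement

**Utility function.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ items, possibly with self-cycles. An edge is *active* in a repetition-free sequence $\sigma$ if it equals $(\sigma_i,\sigma_j)$ for some $i\le j$. The utility is
$$f(\sigma)=h(\text{active edges of }\sigma),$$
where $h$ is non-negative, monotone and submodular. We write $h(B\mid A)=h(A\cup B)-h(A)$. The maximum degrees $\Delta_{\rm in}$ and $\Delta_{\rm out}$ count self-cycles, and $\Delta=\min\{\Delta_{\rm in},\Delta_{\rm out}\}$.

**Optimization problem.** Let $M_k=\max_{|\sigma|\le k}f(\sigma)$. Let $\sigma_{\le k}$ consist of the first $k$ items of $\sigma$, or all of them if there are fewer. A random sequence is *$c$-competitive*, for $c\ge1$, if
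$$\mathbb E\,f(\sigma_{\le k})\ \ge\ M_k/c\qquad\text{for every horizon }k\ge1 .$$
We seek the smallest such $c$.

**Remarks.** The guarantee extends to any random horizon that is independent of $\sigma$. Adding a non-negative constant to $h$ preserves it, so we assume $h(\emptyset)=0$. We write $H_j=1+\frac12+\dots+\frac1j$.

## Algorithms

We begin with a lower bound, then match it, and then turn to an efficient algorithm. All proofs are in the appendix.

### Committing to a Single Order

**Theorem 1.** *For every $d$ there is an acyclic instance with modular $h$, $\Delta_{\rm in}=d$ and $\Delta_{\rm out}=1$ on which every $c$-competitive random sequence has $c\ge H_d$. A deterministic sequence has $c\ge d$.*

Thus $\Delta$, which governs the guarantee of OMEGA, gives no guarantee by itself when the horizon is unknown.

### Concatenating Optimal Sequences

A natural plan is to concatenate optimal sequences whose values grow by a factor $W$, with a random offset. The spacing costs a factor of about $\ln W$. A block of value $x$ may forfeit value of order $\Delta_{\rm in}x$ in the next block. Balancing these two losses leaves an extra term $\ln\ln\Delta_{\rm in}$. We remove this term by observing that, when a few items can forfeit so much, a small sample of their incoming edges is already valuable.

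Let $d\ge\Delta_{\rm in}$ and $\ell=\ln d$. Scale $h$ so that $M_2=1$ (if $M_2=0$, then $f\equiv0$). Let $\mathrm{in}(S)$ be the set of edges with head in $S$, and define
$$N_t=\max_{|S|\le t}h(\mathrm{in}(S)),\qquad t(x)=\min\{t:M_t\ge x\},\qquad \pi_t=\min\{1,\sqrt t/\ell\}.$$
With $C=4096$, call a length $2\le t\le n$ *risky* if
$$\pi_tN_t>C\,d\,M_t/\ell,\tag{1}$$
and *safe* otherwise. Build a set $\mathcal T$ by taking the smallest risky length and then, repeatedly, the smallest risky length that is at least twice the previous one. Each $t\in\mathcal T$ has a *filler*, a short random sequence constructed in Lemma 3.

**Algorithm 1** SCALING

1. Draw $\xi$ uniformly from $(0,1]$. The *levels* are the numbers $d^{\,i+\xi}\le M_n$, $i=0,1,\dots$
2. For each level $x$ with $t=t(x)$ safe, create a *main block* with deadline $t$. It is an optimal sequence for horizon $t-\lfloor t/\ell\rfloor$.
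3. For each $t\in\mathcal T$ with no level in $[M_t/\ell^3,\,M_t\ell^3]$, create a block with deadline $t$ by drawing its filler independently.
4. Concatenate the blocks by increasing deadline, keeping only the first copy of each item.

With probability $O(1/\ell)$, we replace this output by an optimal sequence for one randomly chosen horizon. This gives the main result.

**Theorem 2.** *Every instance has a $(\ln\Delta_{\rm in}+O(1))$-competitive random sequence. The additive constant is absolute.*

By Theorem 1, this is optimal up to the additive constant.

### Greedily Picking Stars with Random Quotas

SCALING uses optimal solutions and is not efficient. The next algorithm needs only a value oracle for $h$. It splits the items into *targets* and *helpers*. An edge is *usable* if it goes from a helper to a target, or is a self-cycle at a target.

Each target $v$ has a quota $s_v$. The routine STAR$(v,A)$ starts with $G=\emptyset$. It then adds, $s_v$ times, a usable edge into $v$ of largest marginal gain with respect to $A\cup G$, stopping early if none remains. It returns $G$.

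**Algorithm 2** QUOTA

**Require:** an integer $d\ge\max\{\Delta_{\rm in},4\}$ and $\varepsilon\in(0,1/8]$. Let $H=H_{d^2}$.

1. With probability $\varepsilon$, return the best single item.
2. Make each item a target or a helper by an independent fair coin.
3. Draw the quotas independently, with $\Pr[s_v=s]=1/(sH)$ for $1\le s\le d^2$.
4. Set $\sigma\leftarrow()$, $A\leftarrow\emptyset$, and the time $t\leftarrow0$.
5. While some target is not in $\sigma$, perform a *round*:
   - A target $v\notin\sigma$ is *eligible* if $s_v\le1+\varepsilon t$. If there is none, idle: $t\leftarrow t+1$.
   - Otherwise choose an eligible $v$ maximizing $h(G_v\mid A)/(s_v+1)$, where $G_v=\text{STAR}(v,A)$. Append the helpers of $G_v$ that are not yet in $\sigma$, followed by $v$. Set $A\leftarrow A\cup G_v$ and $t\leftarrow t+s_v+1$.
6. Return $\sigma$.

**Theorem 3.** QUOTA *is $\big((1+8\varepsilon)\Delta+O(\varepsilon^{-2}\log d)\big)$-competitive on every directed graph.*

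For $\Delta=O(\log\Delta_{\rm in})$, this is optimal up to a constant factor by Theorem 1. For $\log\Delta_{\rm in}=o(\Delta)$, a suitable $\varepsilon$ gives $(1+o(1))\Delta$. That is about half of OMEGA's factor, although OMEGA knows the horizon and assumes an acyclic graph.

Theorem 1 uses only horizons up to $d+1$, so one might hope that long horizons cost only a constant. They do not, but their price also depends on the outdegree.

**Theorem 4.** *Let $d\ge4$, $b\ge1$ and $K\ge64d^2$ be integers. Over instances with $\Delta_{\rm in}\le d$ and $\Delta_{\rm out}\le b$, the optimal worst-case factor for the horizons $k\ge K$ is $\Theta(\Lambda)$, where*
$$\Lambda=\frac{\ln d}{\ln\big(2+(\ln d)/b\big)}.$$
*The implied constants are absolute. The lower bound holds for acyclic graphs and modular $h$. For $b\le\ln d$,* QUOTA *with $\varepsilon=1/8$ attains the upper bound.*

For bounded outdegree, the price is therefore $\Theta(\log d/\log\log d)$.

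**Runtime complexity.** QUOTA has $O(d^2/\varepsilon)$ idle rounds and at most $n$ other rounds. It evaluates $h$ a total of $O(nd|\mathcal E|)$ times.

## Related Work

**Graph-based sequence utilities.** For a known horizon, OMEGA has factor $1/(1-e^{-1/(2\Delta)})\approx2\Delta$ on acyclic graphs. Mitrovic et al. (2018) handle general graphs with Sequence-Greedy, and Mitrovic et al. (2019) sharpen its analysis to a factor of about $2\Delta+1$.

The forward version of Sequence-Greedy is the closest earlier result. It only appends items and uses $k$ only to stop. Its guarantee $(1-e^{-(1-1/k)})/(2\Delta_{\rm in}+1)$ therefore holds for all $k\ge2$ at once. Theorem 1 shows that this is of the best possible order for deterministic sequences, and Theorem 2 shows that randomization gains exponentially. The algorithm of Qian, Feng, and Tang (2018) is "anytime" with respect to running time, and keeps separate solutions for different lengths.

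**Incremental maximization.** For set functions, unknown cardinalities cost only a constant in broad settings. Bernstein, Disser, and Groß (2017) obtain $2.618$ for monotone, subadditive, accountable objectives, and Disser et al. (2023) obtain $1.772$ with randomization. Bienkowski et al. (2026) obtain $1.373$ for monotone submodular objectives. In these models an early item uses up a position but forfeits no later value.

**Techniques.** Geometric scaling with a random offset is standard (Kao, Reif, and Tate 1996), and Disser et al. use it for incremental maximization. A similar balance between spacing and forfeited value appears in the buyback problem (Ashwinkumar and Kleinberg 2009). Logarithmic prices arise in stopping problems with unknown horizons (Zhang and Jaillet 2023), and Theorem 1 uses the usual harmonic argument. Greedy selection of dense stars is used in adaptive seeding (Badanidiyuru et al. 2016).

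## Conclusion

Not knowing the horizon costs a factor $\ln\Delta_{\rm in}+O(1)$ in the worst case. Up to the additive constant, no graph and no submodular function is worse than a single unweighted star. Random quotas achieve the same order efficiently whenever $\Delta=O(\log\Delta_{\rm in})$. We have not optimized constants or run experiments, and we do not prove that the term $\Delta$ in Theorem 3 is necessary.

## Appendix: Proofs

### Preliminaries

**Lemma 1.** *Every edge set $F$ has additive weights $w\ge0$ with $w(F)=h(F)$ and $w(F')\le h(F')$ for all $F'\subseteq F$.*

*Proof.* Order $F$ and give each edge its marginal gain over the preceding edges. The sum telescopes, and submodularity gives the inequality. ∎

**Lemma 2.** *Let $2\le s\le t$ be integers.*

*(a) $M_s\ge\frac{s(s-1)}{t(t-1)}M_t$. Hence $M_t\le2(t/s)^2M_s$ and $M_s\ge(1-2(t-s)/t)M_t$.*

*(b) If $F$ covers at most $t$ items, then $h(F)\le2M_t$.*

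*(c) $N_t\le6dM_t$.*

*Proof.* (a) Pad an optimal sequence with blanks to length $t$, and keep $s$ uniformly random positions. Each active edge survives with probability at least $\frac{s(s-1)}{t(t-1)}$. Apply Lemma 1.

(b) Fix any order of the covered items. Each edge of $F$ is active in this order or in its reverse, and $h$ is subadditive.

(c) For $|S|\le t$, split $\mathrm{in}(S)$ into $3d$ groups of at most $\lfloor t/2\rfloor$ edges, and apply (b) to each. ∎

### Proof of Theorem 1

Take $d$ leaves, each with an edge to a common center, and let $h(F)=|F|$. Then $M_{j+1}=j$ for $1\le j\le d$. Let $p_i$ be the probability that the center appears after exactly $i$ leaves. A $c$-competitive sequence satisfies
$$g_j:=\mathbb E f(\sigma_{\le j+1})=\sum_{i\le j}ip_i\ge j/c .$$
Summation by parts gives
$$1\ge\sum_{i=1}^dp_i=\frac{g_d}{d}+\sum_{j=1}^{d-1}\frac{g_j}{j(j+1)}\ge\frac{H_d}{c}.$$
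A deterministic sequence needs $p_1=1$. Then $g_d=1$, so $c\ge d$. ∎

### Proof of Theorem 2

Take $d=\max\{\Delta_{\rm in},d_0\}$ for a sufficiently large absolute constant $d_0$. For $x\in(1,M_n]$ we have $t(x)\ge3$, and Lemma 2(a) gives
$$x\le M_{t(x)}<3x,\qquad t(x)\ge\sqrt x.\tag{2}$$
By (1) and Lemma 2(c), every risky $t$ satisfies
$$t\ge16,\qquad N_t\ge dM_t/\ell.\tag{3}$$

**Lemma 3 (fillers).** *For every risky $t$ there are an edge set $F_t$ with $N_t/2\le h(F_t)\le N_t$ and a random sequence of length at most $t/8$ such that:*

*(i) each edge of $F_t$ is active with probability at least $\pi_t/(64d)$;*

*(ii) each item occurs with probability at most $1/(\ell\sqrt t)+1/\sqrt d$.*

*Proof.* Choose $S$ with $|S|\le t$ and $h(\mathrm{in}(S))=N_t$. Call an item *busy* if it is the tail of more than $\sqrt d$ edges of $\mathrm{in}(S)$. There are at most $t\sqrt d$ busy items. Split them into $\lceil\sqrt d\rceil$ groups of size at most $t$.

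By Lemma 2, the edges from one group into $S$ have value at most $2M_{2t}\le16M_t$. By (3), the edges of $\mathrm{in}(S)$ with busy tails therefore have value at most $16\lceil\sqrt d\rceil M_t\le N_t/2$. Let $F_t$ consist of the other edges of $\mathrm{in}(S)$.

Write $F_t$ into an array of $dt$ cells, giving each item of $S$ its own $d$ consecutive cells for its incoming edges. Cut the array into $J=\lceil dt/s\rceil$ intervals of $s=\lfloor t/16\rfloor$ cells, the last possibly shorter. Then $16d\le J\le32d$.

With probability $1-\pi_t$, the filler is empty. Otherwise, choose an interval uniformly and list the endpoints of its edges in uniformly random order. This uses at most $2s\le t/8$ items.

Each edge of $F_t$ is active with probability at least $\pi_t/(2J)$, which proves (i). An item is a tail in at most $\sqrt d$ intervals and a head in at most $d/s+2$. It therefore occurs with probability at most $\pi_t(d/s+2+\sqrt d)/J\le\pi_t/t+1/\sqrt d$, which proves (ii). ∎

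Say that a block *spoils* an edge if it contains the head of that edge. For any weights from Lemma 1, blocks containing at most $t$ items in total spoil weight at most $N_t$.

**Lemma 4.** *Fix $x>0$ and an edge set $F$ with weights $w$ from Lemma 1. The fillers of all $t\in\mathcal T$ with $M_t\le x$ together spoil expected weight at most $6x/d+O(1/\ell)\,w(F)$.*

*Proof.* First consider those $t$ with $M_t\le x/d^2$, and let $t^*$ be the largest. Consecutive members of $\mathcal T$ at least double, so these fillers contain at most $t^*/4$ items. They spoil weight at most $N_{t^*}\le6x/d$.

Now consider those $t$ with $x/d^2<M_t\le x$. For $|S|\le t$, the set $\mathrm{in}(S)$ covers at most $2dt$ items. By Lemma 2(b) and (3), every risky $t$ has
$$M_{2dt}\ge N_t/2\ge\sqrt d\,M_t .$$
So advancing $r=\lceil\log_22d\rceil$ places in $\mathcal T$ multiplies $M_t$ by at least $\sqrt d$. Hence there are at most $4r$ such $t$. By Lemma 3(ii), a given item occurs in one of their fillers with probability at most
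$$\frac1\ell\sum_{t\in\mathcal T}t^{-1/2}+\frac{4r}{\sqrt d}=O(1/\ell).$$
Apply this to the head of each edge of $F$. ∎

Let $\sigma$ be the output of SCALING.

**Every block meets its deadline.** Consider two blocks, at least one of them main, with deadlines $s\le t$. The spacing of the levels, the condition in step 3, and (2) give $M_t/M_s\ge\ell^3/3$. Lemma 2(a) then gives $s\le t/\ell$.

By induction, the block preceding a main block with deadline $t$ ends by position $\lfloor t/\ell\rfloor$. The block preceding a filler with deadline $t$ ends by position $t/2$. In both cases the new block ends by position $t$.

Consequently, an edge that is active in a block with deadline $t$, and is not spoiled by an earlier block, is active in $\sigma_{\le t}$.

**Value of a main block.** Condition on $\xi$, and let $x$ be a level with $t(x)$ safe. Weight the active edges of its block as in Lemma 1. By Lemma 2(a) and (2), their total weight lies between $(1-2/\ell)x$ and $3x$.

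An earlier main block, at level $y$, has a safe deadline. By (1) and (2), it spoils weight at most
$$N_{t(y)}\le3C\,d\,y\,(1/\ell+y^{-1/4}).$$
Sum this over those of $y=x/d,\,x/d^2,\dots$ that exceed $1$. The total is at most $6Cx/\ell+x\eta(x)$, where
$$\eta(x)=\begin{cases}6C(d/x)^{1/4}&x>d,\\0&x\le d.\end{cases}$$
Earlier fillers have $M_t<x$, so by Lemma 4 they spoil expected weight $O(x/\ell)$. Therefore
$$\mathbb E\big[f(\sigma_{\le t(x)})\mid\xi\big]\ge x\big(1-O(1/\ell)-\eta(x)\big).\tag{4}$$

**Value of a filler.** Condition on a value of $\xi$ for which step 3 uses $t\in\mathcal T$, and weight $F_t$ as in Lemma 1. Earlier main blocks have levels $y<M_t/\ell^3$. By Lemma 2(c), (2) and (3), they spoil weight at most
$$\sum_y18dy\le36dM_t/\ell^3\le36N_t/\ell^2 .$$
By Lemma 4 with $x=M_t$, earlier fillers spoil expected weight $O(N_t/\ell)$. So the expected unspoiled weight of $F_t$ is at least $N_t/4$. The filler of $t$ is independent of the earlier blocks, so Lemma 3(i) and (1) give
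$$\mathbb E\big[f(\sigma_{\le t})\mid\xi\big]\ge\frac{\pi_t}{64d}\cdot\frac{N_t}{4}\ge\frac{16M_t}{\ell}.\tag{5}$$

**Value at a fixed horizon.** Horizons above $n$ are equivalent to $n$. Fix $2\le k\le n$ and put $M=M_k$. Let $\tau$ be the largest risky length that is at most $k$, and put $u=M_\tau$. If there is none, put $u=0$. Define
$$I=\big(\max\{1,u,M/\ell\},\,M\big].$$
For $x\in I$, the length $t(x)$ is safe and at most $k$. The interval $I$ contains at most one level, and levels occur with density $1/(\ell x)$. By (4), the event that $I$ contains a level contributes at least
$$\frac1\ell\Big(|I|-O(M/\ell)-\int_1^M\eta(x)\,dx\Big)$$
to $\mathbb Ef(\sigma_{\le k})$.

Suppose that $u>M/\ell$. There is a $t\in\mathcal T$ with $\tau/2<t\le\tau$, and Lemma 2(a) gives $u/8\le M_t\le u$. With probability at least $1-6(\ln\ell)/\ell\ge1/2$, no level lies in $[M_t/\ell^3,M_t\ell^3]$. This interval contains $I$, so the event is disjoint from the previous one. By (5), it contributes at least $u/\ell$.

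Whether or not $u>M/\ell$, we obtain
$$\ell\cdot\mathbb Ef(\sigma_{\le k})\ge\big(1-O(1/\ell)\big)M_k-1-\int_1^{M_k}\eta(x)\,dx.\tag{6}$$

**The final mixture.** Choose among the following sequences with probability proportional to the stated mass:

- the output of SCALING, with mass $\ell$;
- optimal sequences for horizons $1$ and $2$, with mass $1$ each;
- an optimal sequence for horizon $t(x)$, with density $\eta(x)/x$ for $x\in(1,M_n]$.

The total mass is $Z\le\ell+2+24C$. For $k\ge2$, the added sequences repay the last two terms of (6). For $k=1$, the best single item supplies $M_1$. At every horizon, the expected value is thus at least $(1-O(1/\ell))M_k/Z$. The factor is $Z/(1-O(1/\ell))=\ell+O(1)$. ∎

### Proof of Theorem 3

Fix $k\ge2$. Let $E^*$ be the set of active edges of an optimal sequence for horizon $k$, with weights $w$ from Lemma 1. Put $m=|E^*|$, so that $m\le\min\{\Delta k,k^2\}$. Define
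$$\phi(s,j)=1-(1-1/j)^s,\qquad L=\begin{cases}k/3&k\le\varepsilon^{-2},\\(1-3\varepsilon)k&k>\varepsilon^{-2}.\end{cases}$$
In both cases $L\ge k/3$. The next lemma has a free parameter, which we choose differently for Theorems 3 and 4.

**Lemma 5.** *Let $\beta,\gamma>0$. Suppose that every integer $1\le j\le\min\{k,d\}$ satisfies*
$$\lceil\beta j\rceil\le\min\{d^2,\lceil\varepsilon^2k\rceil\}\qquad\text{and}\qquad\sum_{s=1}^{\lceil\beta j\rceil}\frac{\phi(s,j)}{s}\ge\gamma .$$
*Conditioned on* QUOTA *not returning in step 1,*
$$\mathbb Ef(\sigma_{\le k})\ge\frac{\gamma M_k}{56H+\beta(m/L+36)} .$$

*Proof.* Let the algorithm idle forever after it finishes. At the end of each round, $|\sigma|\le t$ and all edges of $A$ are active. From now on, $A$ denotes this set at the last round boundary $t^*\le k$. Put $a=h(A)$, so that $f(\sigma_{\le k})\ge a$.

*Step 1: a slow round.* Call a round *open* if it ends by time $k$ and starts at a time $t$ with $1+\varepsilon t\ge\lceil\varepsilon^2k\rceil$. We claim that the open rounds last at least $L$ in total. A round starting at time $t$ lasts at most $2+\varepsilon t$.

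If $k\le\varepsilon^{-2}$, all rounds up to $t^*$ are open. Since $t^*+2+\varepsilon t^*\ge k+1$, we get $t^*\ge k/3$.

If $k>\varepsilon^{-2}$, all rounds contained in $[\varepsilon k,k]$ are open. Their total duration is at least
$$(k-2-\varepsilon k)-(\varepsilon k+2+\varepsilon^2k)\ge(1-2\varepsilon-5\varepsilon^2)k\ge L .$$

This proves the claim. Hence some open round, which we call *slow*, gains at most $a/L$ per unit of time.

*Step 2: a bound for every outcome.* Let $F$ be the set of usable edges of $E^*$. Let $T_v\subseteq F$ consist of those with head $v$, and put $n_v=|T_v|\le\min\{k,d\}$. Call a target $v$ *marked* if $n_v\ge1$ and $s_v\le\lceil\beta n_v\rceil$. For marked $v$, put $\phi_v=\phi(s_v,n_v)$. Let $Q=\sum_{v\text{ marked}}(s_v+1)$.

Each step of STAR gains at least a $1/n_v$ fraction of the current marginal value of $T_v$. The usual greedy recurrence therefore gives, for every $A'\subseteq A$,
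$$h(\text{STAR}(v,A')\mid A')\ge\phi_v\,h(T_v\mid A')\ge\phi_v\,h(T_v\mid A).$$
The marked targets placed by time $t^*$ have total gain at most $a$. Every other marked target was eligible in the slow round, so its star had gain at most $(s_v+1)a/L$ in that round. Thus
$$\sum_{v\text{ marked}}\phi_v\,h(T_v\mid A)\le a+aQ/L .$$

Form a random set $R$ by including each marked $T_v$ with probability $\phi_v$. Then $w(R)\le h(R)\le a+\sum_{v\text{ included}}h(T_v\mid A)$. Taking expectations over $R$ yields
$$a\ge\sum_{v\text{ marked}}\frac{\phi_v\,w(T_v)}{2+Q/L}.\tag{7}$$

*Step 3: averaging over quotas.* Fix the roles. At most $k$ targets have $n_v\ge1$. Each contributes at most $(\beta n_v+1+H)/H$ to $\mathbb EQ$, so $\mathbb EQ\le\beta|F|/H+2k$.

Conditioning on a value of $s_v$ that marks $v$ raises this bound by at most $s_v+1\le2k$. Apply Jensen's inequality to each term of (7), conditionally on its own $s_v$, and use $L\ge k/3$. This gives
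$$\mathbb E[a\mid\text{roles}]\ge\sum_v\frac{(\gamma/H)\,w(T_v)}{14+\beta|F|/(HL)}=\sum_{e\in F}\frac{\gamma\,w(e)}{14H+\beta|F|/L}.$$

*Step 4: averaging over roles.* Each $e\in E^*$ is usable with probability at least $1/4$. At most $3k$ edges of $E^*$ are self-cycles or share an item with $e$. Each remaining edge is usable with probability $1/4$, independently of $e$. Hence $\mathbb E[\,|F|\mid e\in F\,]\le m/4+3k$. A second termwise application of Jensen's inequality gives
$$\mathbb Ea\ge\frac{\gamma M_k/4}{14H+\beta(m/4+3k)/L}\ge\frac{\gamma M_k}{56H+\beta(m/L+36)}.\qquad∎$$

To prove Theorem 3, take $\beta=\varepsilon^2$, which satisfies the first hypothesis. For $s\le\lceil\varepsilon^2j\rceil$,
$$\phi(s,j)\ge\frac sj\Big(1-\frac{s-1}{2j}\Big)\ge\frac sj\Big(1-\frac{\varepsilon^2}2\Big),$$
so $\gamma=\varepsilon^2(1-\varepsilon^2/2)$ satisfies the second. The two bounds on $m$ give $m/L\le\Delta/(1-3\varepsilon)+3\varepsilon^{-2}$. After accounting for step 1, the factor for $k\ge2$ is at most
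$$\frac{\Delta}{(1-\varepsilon)(1-\varepsilon^2/2)(1-3\varepsilon)}+O(H/\varepsilon^2).$$
The denominator is at least $1-4\varepsilon$, so this is at most $(1+8\varepsilon)\Delta+O(\varepsilon^{-2}\log d)$. For $k=1$, step 1 gives factor $1/\varepsilon$. ∎

### Proof of Theorem 4

**Upper bound.** If $b>\ln d$, then $\Lambda=\Theta(\ln d)$ and Theorem 2 applies.

Otherwise, use Lemma 5 with $\varepsilon=1/8$ and $\beta=\lceil2+(\ln d)/b\rceil\le d$. The first hypothesis holds because $\beta j\le d^2\le k/64$. Since $\phi(s,j)\ge1-1/e$ for $s\ge j$, the second holds with $\gamma=(1-1/e)\ln\beta$. Finally, $m/L\le3b$ and $\beta b\le4\ln d$. The factor is $O(\ln d/\ln\beta)=O(\Lambda)$.

**Lower bound.** We may assume that $d$ is large, since otherwise $\Lambda=O(1)$. We may also assume that $b\le\ln d$, since reducing a larger $b$ to $\lfloor\ln d\rfloor$ changes $\Lambda$ by only a constant factor. Put
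$$B=16\lceil(\ln d)/b\rceil^2,\qquad J=\lfloor\log_B(d/(2b))\rfloor .$$
Both $J$ and $b\sqrt B$ are $\Omega(\Lambda)$.

Take a $b$-regular bipartite graph $\Gamma$ with $q\ge K$ vertices per side whose biadjacency matrix has second singular value at most $2\sqrt b$. For $b\ge3$, Marcus, Spielman, and Srivastava (2015) give arbitrarily large such graphs, with the bound $2\sqrt{b-1}$. For $b\le2$, any $b$-regular bipartite graph works.

By the expander mixing lemma, the fraction of edges joining a $y$-fraction of the left side to a $p$-fraction of the right side is at most
$$py+2\sqrt{py/b}\ \le\ \sqrt y\,(2p+1/b).\tag{8}$$

The instance has one copy $R$ of the right side, and layers $i=1,\dots,J$. Layer $i$ consists of $B^i$ copies of the left side, each joined to $R$ as in $\Gamma$, with edges directed into $R$. The function $h$ is modular. The edges of layer $i$ have equal weights that sum to $2^i$.

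The outdegree is $b$, and the indegree is at most $2bB^J\le d$. The right side of (8) is concave in $y$, so it also bounds the fraction of edges for a whole layer.

Put $k_0=0$, and $k_j=2qB^j\ge K$ for $1\le j\le J$. Listing layer $j$ and then $R$ shows that $M_{k_j}\ge2^j$.

Fix any sequence $\sigma$. Let $R_j$ be the set of items of $R$ at positions in $(k_{j-1},k_j]$, and let $p_j=|R_j|/q$. The edges into $R_j$ from layers $1,\dots,j$ have weight at most $2^{j+1}p_j$. For $r\ge1$, the first $k_j$ positions contain at most a $2B^{-r}$ fraction of layer $j+r$. By (8) and $B\ge16$, the active edges into $R_j$ have total weight at most
$$2^{j+1}p_j+\sum_{r\ge1}2^{j+r}\sqrt{2B^{-r}}\,\Big(2p_j+\frac1b\Big)\le2^j\Big(5p_j+\frac6{b\sqrt B}\Big).$$

Every active edge of $\sigma_{\le k_j}$ enters one of $R_1,\dots,R_j$, and $\sum_jp_j\le1$. Therefore
$$\sum_{j=1}^J2^{-j}f(\sigma_{\le k_j})\le10+\frac{12J}{b\sqrt B}.$$
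For a random sequence that is $c$-competitive on the horizons $k\ge K$, the left side has expectation at least $J/c$. Hence $c\ge\min\{J,b\sqrt B\}/22=\Omega(\Lambda)$. ∎
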